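\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GP}{\mathcal{GP}}

\title{Sharp Tail Bounds for the R\'enyi Gaussian Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The R\'enyi Gaussian process ($\GP$) of Yue and Al Kontar is trained with a lower bound on the marginal likelihood whose slack is a R\'enyi $\alpha$-divergence. For $M$ inducing points drawn from a determinantal point process, their convergence theorems bound this slack with probability $1-\delta$, at the price of a factor $(M+1)/\delta$. We determine the correct dependence on $M$, $\delta$ and $\alpha$ for the same sampler. For $\alpha<1$ and data generated by the prior, we bound an exponential moment of the divergence at the largest possible exponent. This moves $1/\delta$ inside a logarithm. For eigenvalues of order $m^{-\beta}$, we find the worst-case $(1-\delta)$-quantile of the divergence up to constants, uniformly over $\alpha\in(0,1]$ and down to $\delta=M^{-\beta}$. For bounds that hold for all responses at once, we improve the rate $M^{2-\beta}/\delta$ to $(\delta M^\beta)^{-\beta/(\beta+1)}$ and prove that this is optimal. For Mat\'ern kernels we obtain faster rates with polylogarithmic dependence on $1/\delta$, including in the Kullback--Leibler case.
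\end{abstract}

\section{Introduction}
\label{sec:intro}
Gaussian process ($\GP$) regression is usually fitted by maximizing either the exact marginal likelihood or a variational lower bound built on $M$ inducing points \citep{titsias2009}. \citet{yue2019} connected the two objectives through the family
\begin{equation}
\label{eq:elbo}
\mathcal L_\alpha=\log\mathcal N\big(\bm y\mid\bm 0,\ \sigma^2I+(1-\alpha)\bm K_{\bm f,\bm f}+\alpha\bm Q\big)
-\frac{\alpha}{2(1-\alpha)}\log\det\Big(I+\frac{1-\alpha}{\sigma^2}(\bm K_{\bm f,\bm f}-\bm Q)\Big).
\end{equation}
Here $\bm K_{\bm f,\bm f}$ is the kernel matrix of the $N$ inputs, $\bm Q$ is its Nystr\"om approximation and $\sigma^2$ is the noise variance. The slack $D_\alpha=\log p(\bm y)-\mathcal L_\alpha$ is the R\'enyi divergence of the approximate posterior from the exact one. At $\alpha=1$ it is the Kullback--Leibler (KL) divergence.

Their main results concern i.i.d.\ inputs and inducing points drawn from a determinantal point process of size $M$ ($M$-DPP). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel operator, and let $\tau_r=N\sigma^{-2}\sum_{m>r}\lambda_m$. For an exact sampler and $\bm y$ generated by the prior, their Theorem~1 states that, with probability at least $1-\delta$,
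\begin{equation}
\label{eq:old}
D_\alpha\le\frac{\alpha(M+1)\tau_M}{2\delta}+\frac{\alpha}{2\delta(1-\alpha)}\log\Big[1+\frac{(1-\alpha)(M+1)\tau_M}{N}\Big]^N .
\end{equation}
Their Theorem~2 covers arbitrary $\bm y$, with the first term multiplied by $\norm{\bm y}^2/\sigma^2$. Like the KL bounds of \citet{burt2019,burt2020}, both theorems apply Markov's inequality to a bound on an expected trace. The factor $M+1$ can be reduced by inserting the inequality of \citet{guruswami2012}. That substitution keeps the factor $1/\delta$, and it still multiplies $\norm{\bm y}^2$ by a whole trace.

We improve both theorems to their optimal form. Our first result is
\[
\E\exp\Big(\frac{1-\alpha}{\alpha}D_\alpha\Big)\le\prod_{m>r}\Big(1+\frac{M+1}{M+1-r}\cdot\frac{(1-\alpha)N\lambda_m}{\sigma^2}\Big),\qquad 0\le r\le M,
\]
for $\alpha<1$ and $\bm y$ generated by the prior. Thus confidence costs only an additive term $\frac{\alpha}{1-\alpha}\log\frac1\delta$. No exponent larger than $(1-\alpha)/\alpha$ is possible.

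We then determine the quantiles. Suppose that $\lambda_m\le Am^{-\beta}$ with $\beta>1$, and put
\begin{equation}
\label{eq:scales}
\begin{gathered}
a=\frac{AN}{\sigma^2},\qquad t=a\,(\delta M^\beta)^{-\beta/(\beta+1)},\qquad M_\alpha=\max\big\{M,\,((1-\alpha)a)^{1/\beta}\big\},\\
\Psi=aM_\alpha^{1-\beta}+\frac{\log(1+(1-\alpha)t)}{1-\alpha},
\end{gathered}
\end{equation}
where the last fraction means $t$ when $\alpha=1$. We prove that the worst-case $(1-\delta)$-quantile of $D_\alpha$ has order exactly $\alpha\Psi$, with constants depending only on $\beta$. This holds for $M^{-\beta}\le\delta\le\delta_0(\beta)$, and the lower bound also uses $N\gtrsim M_\alpha\log^3(2M_\alpha)$. In particular, confidence has no effect on the rate as long as $\delta\ge M^{-1/\beta}$. Table~\ref{tab:rates} compares the bounds.

\begin{table}[ht]
\centering
\caption{Bounds on $D_\alpha/\alpha$ under the $M$-DPP, with probability $1-\delta$ and up to constants. Here $L=\log(eM/\delta)$. The last column is to be multiplied by $\norm{\bm y}^2/\sigma^2$, and is shown for $t\le1$ and $\norm{\bm y}^2/\sigma^2\ge\max\{1,a^{1/\beta}\}$.}
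\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
 & $\bm y$ from the prior & all $\bm y$ at once\\
\midrule
\citet{yue2019}; \citet{burt2020} & $aM^{2-\beta}/\delta$ & $aM^{2-\beta}/\delta$\\
The same, using \citet{guruswami2012} & $aM^{1-\beta}/\delta$ & $aM^{1-\beta}/\delta$\\
Theorems~\ref{thm:poly} and~\ref{thm:lower} (upper and lower bounds) & $\Psi$ & $aM^{-\beta}(M/\delta)^{\beta/(\beta+1)}$\\
Theorem~\ref{thm:matern} (Mat\'ern kernels) & $aM^{-\beta}(M+L^{\beta+1})$ & $aM^{-\beta}L^\beta$\\
\bottomrule
\end{tabular}
\end{table}

Sec.~\ref{sec:back} fixes notation, and Sec.~\ref{sec:renyi} describes the model and the sampler. Sec.~\ref{sec:theory} contains the results. Sec.~\ref{sec:related} discusses earlier work and the origin of our tools, and Sec.~\ref{sec:conclusion} concludes. Proofs that are outlined in the main text are given in full in the appendix.

\section{Background}
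\label{sec:back}
\subsection{Notation}
The inputs $X=(\bm x_i)_{i=1}^N$ are i.i.d.\ in $\mathbb R^d$. The kernel $k$ is continuous and positive semi-definite (PSD), with $\E k(\bm x,\bm x)<\infty$. It need not be bounded. Its reproducing kernel Hilbert space is $\mathcal H$. We work in units of the noise:
\[
K=\bm K_{\bm f,\bm f}/\sigma^2,\qquad R=(\bm K_{\bm f,\bm f}-\bm Q)/\sigma^2,\qquad \Sigma=I+K,\qquad \bm z=\bm y/\sigma .
\]
If $S\subseteq\{1,\dots,N\}$ indexes the inducing points and $K_S$ is the corresponding principal submatrix, then $R=K-K_{\cdot,S}K_S^{+}K_{S,\cdot}$ and $0\preceq R\preceq K$. The eigenvalues of $K$ are $\kappa_1\ge\dots\ge\kappa_N$. The sum $T_r=\sum_{i>r}\kappa_i$ is the sample counterpart of $\tau_r$. We write $\norm{\cdot}$ for the Euclidean and operator norms, and $e_j$ for the $j$-th elementary symmetric polynomial of a list or of the eigenvalues of a matrix. Finally,
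\[
h_s(x)=s^{-1}\log(1+sx)\quad(s>0),\qquad h_0(x)=x .
\]
This function is increasing and concave in $x\ge0$, and nonincreasing in $s$. Unnumbered positive constants $c,C$ may change from line to line.

\subsection{Review on R\'enyi Divergence}
For $0<\alpha<1$, the R\'enyi divergence is $D_\alpha[q\|p]=\frac1{\alpha-1}\log\int q^\alpha p^{1-\alpha}$. It is nonnegative and increases to the KL divergence as $\alpha\uparrow1$. Taking $p$ to be a posterior and subtracting the divergence from the log evidence gives the variational R\'enyi bound of \citet{li2016renyi}.

\section{The R\'enyi Gaussian Process}
\label{sec:renyi}
\subsection{The Variational R\'enyi Lower Bound}
Let $\bm U$ denote the function values at the inducing points. \citet{yue2019} showed that \eqref{eq:elbo} is the best variational R\'enyi bound over densities $p(\bm f\mid\bm U)q(\bm U)$. Set $B=\Sigma^{-1/2}R\Sigma^{-1/2}$. Subtracting \eqref{eq:elbo} from $\log\mathcal N(\bm y\mid\bm0,\sigma^2\Sigma)$ gives
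\begin{equation}
\label{eq:gap}
2D_\alpha=\bm z^T\big[(\Sigma-\alpha R)^{-1}-\Sigma^{-1}\big]\bm z+\log\det(I-\alpha B)+\alpha\Tr h_{1-\alpha}(R).
\end{equation}
This is the quantity bounded in both of their theorems. The formula also covers $\alpha=1$.

\subsection{Sampling the Inducing Points}
Throughout, $1\le M\le N$ and $S$ is drawn from the $M$-DPP:
\[
\Prob(S\mid X)=\det K_S/e_M(K),\qquad |S|=M .
\]
If $K$ has rank less than $M$, we take any $S$ with $R=0$. We say that $\bm y$ is \emph{generated by the prior} if $\bm z\sim\mathcal N(\bm 0,\Sigma)$ given $(X,S)$.

\citet{yue2019} also allow a sampler whose law given $X$ is within total variation distance $\epsilon$ of the $M$-DPP. Every probability below then changes by at most $\epsilon$. Hence $\epsilon\le\delta$ is accurate enough, and no term of order $N\epsilon/\delta$ enters the bounds.

\section{Theoretical Properties}
\label{sec:theory}
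\subsection{A Data-dependent Upper Bound}
We first bound $D_\alpha$ for given inputs and inducing points. Let $\xi_1\ge\dots\ge\xi_N$ be the eigenvalues of $R$.

\begin{lemma}
\label{lem:data}
Let $0<\alpha\le1$.

(a) For every $\bm y$,
\[
\frac{2}{\alpha}D_\alpha\le\Tr(RK\Sigma^{-1})+\min\big\{\norm R\norm{\bm z}^2,\ (1+\norm R)\,\bm z^T\Sigma^{-1}R\Sigma^{-1}\bm z\big\}.
\]

(b) If $\bm y$ is generated by the prior, there are i.i.d.\ standard normal $g_i$, independent of $(X,S)$, such that
\[
D_\alpha\le\alpha Y_{1-\alpha},\qquad\text{where}\quad Y_s=\frac12\sum_{i=1}^N\Big(h_s(\xi_i)+\frac{g_i^2\xi_i}{1+s\xi_i}\Big).
\]
For every $s>0$ we have $Y_{1-\alpha}\le(1+s\norm R)Y_s$, and
\[
\E[e^{sY_s}\mid X,S]=\det(I+sR),\qquad \E[Y_s\mid X,S]\ge\Tr\big(R(I+sK)^{-1}\big).
\]
\end{lemma}
\begin{proof}[Proof outline]
The $i$-th eigenvalue of $B$ is at most $\xi_i/(1+\xi_i)$. After exponentiation, the penalty and the Gaussian quadratic form each contribute a square root of $\det(I+sR)$. See Appendix~\ref{app:data}.
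\end{proof}

\subsection{Rate of Convergence}
\begin{theorem}
\label{thm:mgf}
Let $\bm y$ be generated by the prior and let $0<\alpha<1$. For an integer $0\le r\le M$, put $c_r=\frac{M+1}{M+1-r}$ and
\[
F=\min\Big\{\prod_{m>r}\Big(1+\frac{(1-\alpha)c_rN\lambda_m}{\sigma^2}\Big),\ \Big[1+\frac{(1-\alpha)c_r\tau_r}{N}\Big]^N\Big\}.
\]
Then $\E\exp(\frac{1-\alpha}\alpha D_\alpha)\le F$. Consequently, for $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:new}
D_\alpha\le\frac{\alpha}{1-\alpha}\log\Big(1+\frac{F-1}{\delta}\Big)\le\alpha c_r\tau_r+\frac{\alpha}{1-\alpha}\log\frac1\delta .
\end{equation}
\end{theorem}
\begin{proof}[Proof outline]
By Lemma~\ref{lem:data}, it suffices to bound $\E\det(I+sR)$. We bound each coefficient of this polynomial in $s$, averaging first over $S$ and then over $X$. See Appendix~\ref{app:rates}.
\end{proof}

The first bound in \eqref{eq:new} with $r=M$ already implies \eqref{eq:old}, because $\log(1+(F-1)/\delta)\le\delta^{-1}\log F$.

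The next two theorems include $\alpha=1$, and they improve the dependence on $\delta$ also when the divergence is small. Fix integers $0\le r<M$ and $n\ge0$, and $0<\delta<1$. Define
\begin{equation}
\label{eq:Delta}
\rho=\frac{\tau_r}{M-r},\qquad \Delta=\frac{2(n+1)\rho}{\delta}+\sqrt{\frac{2\rho\,\tau_n}{\delta}} .
\end{equation}

\begin{theorem}
\label{thm:all}
With probability at least $1-\delta$, we have $\norm R\le\Delta$ and, simultaneously for all $\bm y\in\mathbb R^N$ and $\alpha\in(0,1]$,
\[
D_\alpha\le\frac{\alpha}{2}\Big(\max\{\Delta,\Delta^2\}+\Delta\,\frac{\norm{\bm y}^2}{\sigma^2}\Big).
\]
For a single $\bm y$ that is independent of $S$ given $X$, the coefficient $\Delta$ of $\norm{\bm y}^2/\sigma^2$ may be replaced by $(1+\Delta)\rho/\delta$, with probability at least $1-2\delta$.
\end{theorem}

\begin{theorem}
\label{thm:prior}
Let $\bm y$ be generated by the prior and let $0<\alpha\le1$. With probability at least $1-2\delta$,
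\[
D_\alpha\le4\alpha\Big[(M+1)\rho\,\Big(\frac2\delta\Big)^{2/(M-r+2)}+h_{1-\alpha}(\Delta)\Big].
\]
\end{theorem}
\begin{proof}[Proof outline]
Split the spectrum of $K$ after index $n+1$. We measure the residual of the leading part in trace and that of the remaining part in Frobenius norm. This gives Theorem~\ref{thm:all}. For Theorem~\ref{thm:prior}, set $Z=s(Y_s-\E[\Tr R\mid X])$. We show that $\E e^Z\le1$, and the same split shows that $\E Z$ is only slightly negative. Markov's inequality then applies to $e^Z-1-Z$. See Appendix~\ref{app:rates}.
\end{proof}

\subsection{Consequences}
\subsubsection{Smooth Kernel}
Geometric eigenvalue decay holds, for example, for the squared exponential kernel with one-dimensional Gaussian inputs \citep[see][]{burt2019}.

\begin{corollary}
Suppose $\lambda_m\le Ae^{-\zeta m}$ with $\zeta>0$, $\bm y$ is generated by the prior, and $0<\alpha<1$. Put $\Gamma=(M+1)AN\sigma^{-2}e^{-\zeta M}$ and $\ell=\log(1+(1-\alpha)\Gamma)$. With probability at least $1-\delta$,
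\[
D_\alpha\le\frac{\alpha}{1-\alpha}\Big(\frac{\ell+\ell^2/2}{\zeta}+\log\frac1\delta\Big).
\]
\end{corollary}
\begin{proof}
Take $r=M$ in Theorem~\ref{thm:mgf}. Comparing the sum with an integral and using $\frac{\log(1+x)}x\le\frac{1+\log(1+x)}{1+x}$ gives
\[
\log F\le\sum_{i\ge1}\log\big(1+(1-\alpha)\Gamma e^{-\zeta i}\big)\le\frac1\zeta\int_0^{(1-\alpha)\Gamma}\frac{\log(1+x)}{x}\,dx\le\frac{\ell+\ell^2/2}{\zeta}.\qedhere
\]
\end{proof}
Here \eqref{eq:old} has order $\alpha\Gamma/\delta$. For fixed $\alpha<1$, the dependence on both $\Gamma$ and $1/\delta$ is now polylogarithmic. The sufficient number of inducing points for convergence is still of order $\log N$.

\subsubsection{Non-smooth Kernel}
\begin{theorem}
\label{thm:poly}
Suppose $\lambda_m\le Am^{-\beta}$ with $\beta>1$. Let $M^{-\beta}\le\delta\le1/2$ and use the notation \eqref{eq:scales}. There is a constant $C$, depending only on $\beta$, with the following properties.

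(a) If $\bm y$ is generated by the prior and $0<\alpha\le1$, then $D_\alpha\le C\alpha\Psi$ with probability at least $1-\delta$.

(b) With probability at least $1-\delta$, $D_\alpha\le C\alpha t\,(1+t+\norm{\bm y}^2/\sigma^2)$ for all $\bm y$ and all $\alpha\in(0,1]$.
\end{theorem}
\begin{proof}
We have $\tau_j\le Ca(j+1)^{1-\beta}$ for all $j\ge0$. Let $w=(\delta M^\beta)^{1/(\beta+1)}\ge1$, so that $t=aw^{-\beta}$. Choose $r=\lfloor M/2\rfloor$ and $n+1=\lceil w\rceil$. Then
\[
\rho\le CaM^{-\beta},\qquad \rho/\delta\le Caw^{-\beta-1},\qquad \tau_n\le Caw^{1-\beta}.
\]
Hence $\Delta\le Ct$, and Theorem~\ref{thm:all} gives (b).

For (a), put $s=1-\alpha$. Suppose first that $M_\alpha=M$. Apply Theorem~\ref{thm:prior} with $\delta/2$ in place of $\delta$, which at most doubles $\Delta$. The claim follows from $(4/\delta)^{2/(M-r+2)}\le(4M^\beta)^{4/M}\le C$ and $h_s(Ct)\le Ch_s(t)$ for $C\ge1$.

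Otherwise $sa>M^\beta$, and we use Theorem~\ref{thm:mgf} with $r=0$. Here
\[
\log F\le\int_0^\infty\log(1+sax^{-\beta})\,dx=C(sa)^{1/\beta}=Cs\,aM_\alpha^{1-\beta}.
\]
Also $st=saM^{-\beta}(M/\delta)^{\beta/(\beta+1)}\ge\delta^{-1/2}$, so $\log(1/\delta)\le2\log(1+st)$. Thus $s^{-1}\log(F/\delta)\le C\Psi$.
\end{proof}

Sec.~\ref{sec:lower} shows that eigenvalue decay alone cannot give more. For Mat\'ern kernels we can use geometry as well.

\begin{theorem}
\label{thm:matern}
Let $k$ be a Mat\'ern kernel of smoothness $\nu>0$. Let the inputs have a density on $[0,1]^d$ that lies between two positive constants $p_-$ and $p_+$. For $0<\delta<1$, put
\[
\beta=1+\frac{2\nu}{d},\qquad a=\frac N{\sigma^2},\qquad \omega=a\Big(\frac{\log(eM/\delta)}{M}\Big)^\beta .
\]
There is a constant $C$, depending only on $k,d,p_-,p_+$, with the following properties for all $1\le M\le N$.

(a) If $\bm y$ is generated by the prior and $0<\alpha\le1$, then $D_\alpha\le C\alpha\big(aM^{1-\beta}+\omega\log(2/\delta)\big)$ with probability at least $1-\delta$.

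(b) With probability at least $1-\delta$, $D_\alpha\le C\alpha\omega\,(a^{1/\beta}+\norm{\bm y}^2/\sigma^2)$ for all $\bm y$ and all $\alpha\in(0,1]$.
\end{theorem}
\begin{proof}[Proof outline]
We bound the probability that the $M$-DPP avoids a region by the reciprocal of a determinant. It follows that, with high probability, every box in a grid of boxes of volume about $\log(eM/\delta)/M$ contains an inducing point. This gives $\norm R\le C\omega$. We then use the exponential moment of $Y_s$ with $s=1/(C\omega)$. See Appendix~\ref{app:matern}.
\end{proof}

By (a), the rate $\alpha aM^{1-\beta}$ holds with failure probability $\exp(-M^{1/(\beta+1)})$. Now fix $\sigma$ and let $\beta>2$. By (b), the divergence vanishes uniformly over $\norm{\bm y}^2=\mathcal O(N)$ once $M\gg N^{2/\beta}\log N$. Theorem~2 of \citet{yue2019} requires $M\gg N^{2/(\beta-2)}$, which is sublinear only for $\beta>4$.

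\subsection{Matching Lower Bounds}
\label{sec:lower}
A single kernel shows that both parts of Theorem~\ref{thm:poly}, and the exponent in Theorem~\ref{thm:mgf}, are optimal. It satisfies the hypotheses of \citet{yue2019}.

\begin{theorem}
\label{thm:lower}
For every $A>0$ and $\beta>1$, there are a bounded continuous kernel on $\mathbb R$ and an input density with $\lambda_m=Am^{-\beta}$, and constants $c,C,\delta_0>0$ depending only on $\beta$, such that the following holds. Let $0<\alpha\le1$, $\sigma>0$, $M^{-\beta}\le\delta\le\delta_0$ and $N\ge CM_\alpha\log^3(2M_\alpha)$.

(a) If $\bm y$ is generated by the prior, then $\Prob(D_\alpha\ge c\alpha\Psi)>\delta$.

(b) If $t\le1$, then with probability greater than $\delta$ there is a one-dimensional subspace of responses on which $D_\alpha\ge c\alpha t\norm{\bm y}^2/\sigma^2$.

\noindent Moreover, fix any $M$, $\sigma$, $\alpha\in(0,1)$ and $\theta>(1-\alpha)/\alpha$. If $\bm y$ is generated by the prior, then $\E e^{\theta D_\alpha}=\infty$ for all large $N$.
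\end{theorem}
\begin{proof}[Proof outline]
The inputs form uncorrelated clusters, one for each eigenvalue. The sampler always misses many clusters with index of order $M_\alpha$. With probability of order $\delta$, it also misses a cluster with index of order $(\delta M^\beta)^{1/(\beta+1)}$, whose eigenvalue in $K$ has order $t$. See Appendix~\ref{app:lower}.
\end{proof}

\section{Related Work}
\label{sec:related}
Three lines of work bear on these results. \textbf{First}, a priori bounds for sparse variational $\GP$s were obtained by \citet{burt2019,burt2020} and extended to the R\'enyi divergence by \citet{yue2019}. We keep their scheme of averaging over the responses, the inducing points and the inputs in turn. \citet{wild2021} relate the KL divergence to Nystr\"om kernel ridge regression. \citet{xun2026} gives two-sided KL bounds for a given inducing subspace, and shows that the leading eigenspace minimizes every quantile among fixed subspaces. At $\alpha=1$, the trace term in Lemma~\ref{lem:data}(a) appears in the proof of Theorem~2.1 of that paper. The operator norm term is the one used by \citet{burt2020} and \citet{yue2019}.

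\textbf{Second}, the mean error of determinantal sampling is well understood. The expected trace was analyzed by \citet{deshpande2006}, \citet{belabbas2009}, \citet{guruswami2012} and \citet{derezinski2020}. Formulas for the mean projection, such as the one behind Lemma~\ref{lem:dpp}(b), appear in \citet{belhadji2020}. \citet{li2016fast} give Frobenius and spectral norm bounds for the same sampler. Lemma~\ref{lem:dpp}(c) rests on extending the Guruswami--Sinop inequality from the trace to every elementary symmetric polynomial. Lemma~\ref{lem:inputs} similarly extends the inequality $\E T_r\le\tau_r$ of \citet{shawe2005}. \citet{divan2026} also bound a power of a residual trace by $j!\,e_j$, in their analysis of randomly pivoted Cholesky. Claim~\ref{cl:zeros} is a standard estimate for functions with scattered zeros \citep[cf.][]{narcowich2005}.

\textbf{Third}, other samplers have high-probability guarantees of their own. Ridge leverage score sampling controls the operator norm with logarithmic oversampling \citep{musco2017}, and \citet{burt2020} apply it to the KL divergence. Bounds for randomly pivoted Cholesky appear in \citet{divan2026} and \citet{crpc2027}. We do not claim to improve the guarantees for those algorithms, and our lower bounds apply only to the $M$-DPP. Theorem~\ref{thm:lower}(b) shows that an operator norm bound of order $aM^{-\beta}$ up to logarithms is false for the $M$-DPP in general. The proof of Theorem~\ref{thm:matern} shows that it is true for Mat\'ern kernels.

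\section{Conclusion}
\label{sec:conclusion}
The log-determinant penalty of the R\'enyi $\GP$ has an exponential whose mean under determinantal sampling can be computed exactly. We used this to replace the existing convergence theorems by an exponential moment bound with the optimal exponent, and by quantile bounds that are optimal up to constants under polynomial eigenvalue decay. Two questions remain open. We have not determined the worst-case quantiles for $\delta<M^{-\beta}$, and we have not shown that the logarithmic factors in Theorem~\ref{thm:matern} are necessary.

\appendix
\section*{Appendix}
Appendix~\ref{app:dpp} develops the determinantal estimates. Appendices~\ref{app:data} and~\ref{app:rates} prove Lemma~\ref{lem:data} and Theorems~\ref{thm:mgf}--\ref{thm:prior}. Appendix~\ref{app:matern} treats Mat\'ern kernels, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Properties of Determinantal Sampling}
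\label{app:dpp}
For a finite nonnegative list $x$, let $x_{>r}$ be the list with its $r$ largest entries removed, and let $T_r(x)$ be the sum of $x_{>r}$.

\begin{lemma}
\label{lem:esp}
(a) $(m+1)e_{m+1}(x)\ge T_m(x)e_m(x)$. Hence $j!\,e_j(x)\ge T_{j-1}(x)^j$ for $j\ge1$.

(b) Where $e_m(x)>0$, the ratio $(m+1)e_{m+1}(x)/e_m(x)$ is nonincreasing in $m$ and nondecreasing in each entry of $x$.

(c) For $0\le r\le m$, $\binom{m-r+j}{j}e_{m+j}(x)\le e_m(x)\,e_j(x_{>r})$.
\end{lemma}
\begin{proof}
(a) We have $(m+1)e_{m+1}=\sum_{|J|=m}(\prod_{i\in J}x_i)\sum_{i\notin J}x_i$, and each inner sum is at least $T_m(x)$. Iterating gives $j!\,e_j\ge T_0(x)\cdots T_{j-1}(x)\ge T_{j-1}(x)^j$.

(b) Newton's inequalities imply $me_m^2\ge(m+1)e_{m-1}e_{m+1}$, which is the first assertion. Let $e'_m$ denote the polynomials of the list without $x_i$, with $e'_{-1}=0$. Then $e_{m+1}/e_m=(x_ie'_m+e'_{m+1})/(x_ie'_{m-1}+e'_m)$. Its derivative in $x_i$ has the sign of $(e'_m)^2-e'_{m-1}e'_{m+1}\ge0$.

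(c) A set of $m+j$ indices has at least $m-r+j$ members outside the $r$ removed ones. Its monomial therefore occurs at least $\binom{m-r+j}j$ times when the right side is expanded.
\end{proof}

Write $K=O\Lambda O^T$ with $O$ orthogonal and $\Lambda=\operatorname{diag}(\kappa_i)$. Put $\Phi=\Lambda^{1/2}O^T$, so that $\Phi^T\Phi=K$ and $\Phi\Phi^T=\Lambda$. Let $\Pi$ project onto the orthogonal complement of the columns of $\Phi$ indexed by $S$. Then $R=\Phi^T\Pi\Phi$, so for any function $\varphi$,
\begin{equation}
\label{eq:proj}
\norm R=\norm{\Pi\Lambda\Pi},\qquad \Tr\big(R\varphi(K)\big)=\sum_i\kappa_i\varphi(\kappa_i)\Pi_{ii}.
\end{equation}
Set $\mu=\E[\Tr R\mid X]$, and recall that $c_r=(M+1)/(M+1-r)$.

\begin{lemma}
\label{lem:dpp}
For $0\le r\le M$ and $s\ge0$:

(a) $\mu\le c_rT_r$.

(b) $\E[\kappa_i\Pi_{ii}\mid X]\le\mu/(M+1)$ for all $i$, and $\E[R\mid X]\preceq\frac{\mu}{M+1}I$.

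(c) $\E[\det(I+sR)\mid X]\le\min\big\{e^{s\mu},\ \prod_{i>r}(1+sc_r\kappa_i)\big\}$.
\end{lemma}
\begin{proof}
If $K$ has rank less than $M$, then $R=0$ and $\Pi\Lambda=0$, and the claims are trivial. So assume $e_M(\kappa)>0$.

Let $\det K_S>0$. The Schur complement formula gives $\det K_S\det R_J=\det K_{S\cup J}$ if $J\cap S=\emptyset$. If $J$ meets $S$, then $\det R_J=0$. Since $e_j$ of a matrix is the sum of its principal minors of order $j$, summing over $S$ and $J$ gives
\begin{equation}
\label{eq:ej}
\E[e_j(R)\mid X]=\binom{M+j}{j}\frac{e_{M+j}(\kappa)}{e_M(\kappa)}.
\end{equation}
Sets with $\det K_S=0$ do not affect this sum, because then $\det K_{S\cup J}=0$ too. In particular $\mu=(M+1)e_{M+1}(\kappa)/e_M(\kappa)$.

If the right side of \eqref{eq:ej} is nonzero, it equals $\frac1{j!}\prod_{l=1}^j(M+l)e_{M+l}(\kappa)/e_{M+l-1}(\kappa)$. By Lemma~\ref{lem:esp}(b), it is at most $\mu^j/j!$. By Lemma~\ref{lem:esp}(c), it is also at most
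\[
e_j(\kappa_{>r})\prod_{l=1}^j\frac{M+l}{M-r+l}\le c_r^{\,j}\,e_j(\kappa_{>r}).
\]
The case $j=1$ is (a). Multiplying the two bounds by $s^j$ and summing over $j$ gives (c).

For (b), let $v\in\mathbb R^N$. The Gram determinant of $v$ together with the columns of $\Phi$ in $S$ is $(v^T\Pi v)\det K_S$. Summing over $S$ gives the sum of those principal minors of order $M+1$ of $[\Phi\ v]^T[\Phi\ v]$ that involve $v$. This sum is
\[
e_{M+1}(\Lambda+vv^T)-e_{M+1}(\Lambda)=\sum_iv_i^2\,e_M(\kappa_{-i}),
\]
where $\kappa_{-i}$ omits $\kappa_i$. Hence $\E[\Pi\mid X]$ is diagonal, with entries $e_M(\kappa_{-i})/e_M(\kappa)$. Both assertions now follow from $\kappa_ie_M(\kappa_{-i})\le e_{M+1}(\kappa)$ and $R=\Phi^T\Pi\Phi$.
\end{proof}

The next lemma passes from sample eigenvalues to those of the kernel operator. It needs no assumption on the eigenfunctions.

\begin{lemma}
\label{lem:inputs}
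For integers $r\ge0$ and $j\ge1$,
\[
\E\,e_j(\kappa_{>r})\le\binom Nj\,j!\,\sigma^{-2j}e_j(\lambda_{r+1},\lambda_{r+2},\dots),\qquad \E\big[T_{r+j-1}^{\,j}\big]\le\tau_r^{\,j}.
\]
\end{lemma}
\begin{proof}
The covariance operator $\E[k(\bm x,\cdot)\otimes k(\bm x,\cdot)]$ on $\mathcal H$ is trace class, and its nonzero eigenvalues are the nonzero $\lambda_m$. Let $\psi_m\in\mathcal H$ be corresponding orthonormal eigenvectors. Then $\E[\psi_m(\bm x)\psi_l(\bm x)]=\lambda_m1_{\{m=l\}}$, and $k(\bm x,\cdot)$ lies almost surely in their closed span. Thus $K=\sigma^{-2}\sum_m\psi_m(X)\psi_m(X)^T$ almost surely.

Let $K'$ be the part of this sum with $m>r$. Since $K-K'$ has rank at most $r$, Weyl's inequality gives $e_j(\kappa_{>r})\le e_j(K')$. By the Cauchy--Binet formula, for $|J|=j$,
\[
\det K'_J=\sigma^{-2j}\sum_{r<m_1<\dots<m_j}\Big(\det\big[\psi_{m_l}(\bm x_i)\big]_{i\in J,\,l\le j}\Big)^2 .
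\]
Expand each squared determinant over pairs of permutations. By independence and orthogonality only equal permutations contribute, so its mean is $j!\,\lambda_{m_1}\cdots\lambda_{m_j}$. Summing over $J$ proves the first bound.

Lemma~\ref{lem:esp}(a) gives $T_{r+j-1}^{\,j}\le j!\,e_j(\kappa_{>r})$. The second bound follows, since $\binom Njj!\le N^j$ and $j!\,e_j(\lambda_{r+1},\dots)\le(\sum_{m>r}\lambda_m)^j$.
\end{proof}

\section{The Data-dependent Upper Bound}
\label{app:data}
\begin{proof}[Proof of Lemma~\ref{lem:data}]
Let $b_1\ge\dots\ge b_N$ be the eigenvalues of $B$. They are also the eigenvalues of $R^{1/2}\Sigma^{-1}R^{1/2}$. Since $\Sigma\succeq I+R$, we get $b_i\le\xi_i/(1+\xi_i)$. Denote the quadratic form in \eqref{eq:gap} by $\mathcal Q$. Then
\begin{equation}
\label{eq:quad}
\mathcal Q=\alpha\,\bm z^T\Sigma^{-1/2}B(I-\alpha B)^{-1}\Sigma^{-1/2}\bm z .
\end{equation}

(a) The last two terms of \eqref{eq:gap} sum to at most $\alpha(\Tr R-\Tr B)=\alpha\Tr(RK\Sigma^{-1})$. The matrix $\Xi=\Sigma-\alpha R$ satisfies $\Xi\succeq I$, so
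\[
\Xi^{-1}-\Sigma^{-1}\preceq\Xi^{-1}-(\Xi+\alpha\norm RI)^{-1}\preceq\alpha\norm RI .
\]
This gives the first term of the minimum. The second follows from \eqref{eq:quad} and $(1-\alpha b_i)^{-1}\le1+\norm R$.

(b) Let $g_i$ be the coordinates of $\Sigma^{-1/2}\bm z$ in an orthonormal eigenbasis of $B$. Given $(X,S)$ they are i.i.d.\ standard normal, and
\[
\mathcal Q=\alpha\sum_i\frac{g_i^2b_i}{1-\alpha b_i}\le\alpha\sum_i\frac{g_i^2\xi_i}{1+(1-\alpha)\xi_i}.
\]
Together with $\log\det(I-\alpha B)\le0$, this gives $D_\alpha\le\alpha Y_{1-\alpha}$.

Since $h_s(x)\ge x/(1+sx)$, we have $Y_{1-\alpha}\le Y_0\le(1+s\norm R)Y_s$. The same inequality and $R\preceq K$ give
\[
\E[Y_s\mid X,S]\ge\Tr\big(R(I+sR)^{-1}\big)\ge\Tr\big(R(I+sK)^{-1}\big).
\]
Finally, $\E e^{xg_i^2/2}=(1-x)^{-1/2}$ for $x<1$. Therefore
\[
\E[e^{sY_s}\mid X,S]=\prod_i(1+s\xi_i)^{1/2}\Big(1-\frac{s\xi_i}{1+s\xi_i}\Big)^{-1/2}=\det(I+sR).\qedhere
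\]
\end{proof}

\section{Convergence Results}
\label{app:rates}
\begin{proof}[Proof of Theorem~\ref{thm:mgf}]
Put $s=1-\alpha$. Lemmas~\ref{lem:data}(b), \ref{lem:dpp}(c) and~\ref{lem:inputs} give
\[
\E e^{sD_\alpha/\alpha}\le\E\det(I+sR)\le\sum_{j=0}^N\Big(\frac{sc_r}{\sigma^2}\Big)^j\binom Nj\,j!\,e_j(\lambda_{r+1},\lambda_{r+2},\dots).
\]
The bound $\binom Njj!\le N^j$ yields the first expression in $F$. The bound $j!\,e_j(\lambda_{r+1},\dots)\le(\sum_{m>r}\lambda_m)^j$ yields the second. Markov's inequality for the nonnegative variable $e^{sD_\alpha/\alpha}-1$ proves the first inequality in \eqref{eq:new}. The second follows from $1+(F-1)/\delta\le F/\delta$ and $\log F\le sc_r\tau_r$.
\end{proof}

For the next two proofs we may assume $\rho>0$. Otherwise $R=0$ almost surely, by Lemmas~\ref{lem:dpp}(a) and~\ref{lem:inputs}. Write $\Delta=\Delta_1+\Delta_2$ for the two terms in \eqref{eq:Delta}, and define
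\[
W=\sum_{i\le n+1}\kappa_i\Pi_{ii},\qquad V=\sum_{i>n+1}\kappa_i^2\Pi_{ii},
\]
with indices restricted to $i\le N$. Lemma~\ref{lem:dpp}(a) gives $\mu/(M+1)\le T_{r+1}/(M-r)$. Lemma~\ref{lem:inputs} with $j=2$ then gives $\E[(\mu/(M+1))^2]\le\rho^2$ and $\E[T_{n+1}^2]\le\tau_n^2$. By Lemma~\ref{lem:dpp}(b) and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:WV}
\E W\le(n+1)\rho=\frac\delta2\Delta_1,\qquad \E V\le\E\Big[\frac{\mu\,T_{n+1}}{M+1}\Big]\le\rho\tau_n=\frac\delta2\Delta_2^2 .
\end{equation}
Also, \eqref{eq:proj} and $s\kappa^2/(1+s\kappa)\le\min\{\kappa,s\kappa^2\}$ give, for $s>0$,
\begin{equation}
\label{eq:filter}
\Tr\big(R\,sK(I+sK)^{-1}\big)\le W+sV .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By \eqref{eq:WV}, with probability at least $1-\delta$ we have $W\le\Delta_1$ and $V\le\Delta_2^2$. Split $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ keeps the first $n+1$ diagonal entries. On this event,
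\[
\norm R\le\Tr(\Pi\Lambda_1\Pi)+\norm{\Lambda_2\Pi}_{\mathrm F}=W+\sqrt V\le\Delta .
\]
By \eqref{eq:filter} with $s=1$, we also have $\Tr(RK\Sigma^{-1})\le\Delta_1+\Delta_2^2\le\max\{\Delta,\Delta^2\}$. The event depends on neither $\bm y$ nor $\alpha$, so Lemma~\ref{lem:data}(a) proves the first assertion.

Now let $\bm y$ be independent of $S$ given $X$. By Lemma~\ref{lem:dpp}(b), the ratio $\bm z^T\Sigma^{-1}R\Sigma^{-1}\bm z/\norm{\bm z}^2$, read as zero if $\bm z=\bm0$, has mean at most $\E\mu/(M+1)\le\rho$. It exceeds $\rho/\delta$ with probability at most $\delta$. The second term of the minimum in Lemma~\ref{lem:data}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Let $s=\max\{1-\alpha,1/\Delta\}$ and $Z=s(Y_s-\mu)$. This variable is integrable, since $\E Y_s\le\E\mu\le\tau_0$. Lemmas~\ref{lem:data}(b) and~\ref{lem:dpp}(c) give $\E[e^Z\mid X]\le1$. Lemma~\ref{lem:data}(b), \eqref{eq:filter} and \eqref{eq:WV} give
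\[
-\E Z\le s\,\E\Tr\big(R-R(I+sK)^{-1}\big)\le\frac\delta2\big(s\Delta_1+s^2\Delta_2^2\big)\le\frac\delta2(s\Delta)^2,
\]
where the last step uses $s\Delta\ge1$. Hence
\[
\E[e^Z-1-Z]\le\frac\delta2(s\Delta)^2 .
\]
The function $e^x-1-x$ is nonnegative on $\mathbb R$ and increasing for $x\ge0$. At $x=2\log(1+s\Delta)$ it is at least $(s\Delta)^2$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
Y_s\le\mu+2h_s(\Delta)\le\mu+2h_{1-\alpha}(\Delta).
\]

If $s=1-\alpha$, then $D_\alpha\le\alpha Y_s$. Otherwise $s=1/\Delta$, and Lemma~\ref{lem:data}(b) gives $D_\alpha\le2\alpha Y_s$ on the event $\norm R\le\Delta$. That event has probability at least $1-\delta$ by Theorem~\ref{thm:all}.

It remains to bound $\mu$. Put $l=\lceil(M-r)/2\rceil$, so that $r+l\le M$. Lemma~\ref{lem:dpp}(a) gives $\mu\le2(M+1)T_{r+l}/(M-r)$, and Lemma~\ref{lem:inputs} gives $\E[T_{r+l}^{\,l+1}]\le\tau_r^{\,l+1}$. So with probability at least $1-\delta/2$,
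\[
\mu\le2(M+1)\rho\,(2/\delta)^{1/(l+1)}\le2(M+1)\rho\,(2/\delta)^{2/(M-r+2)}.
\]
Intersecting the three events proves the theorem.
\end{proof}

\section{Mat\'ern Kernels}
\label{app:matern}
We start with a bound on the probability of missing a set. It holds for any $K$ of rank at least $M$.

\begin{lemma}
\label{lem:hole}
Let $H\subseteq\{1,\dots,N\}$, and let $0\preceq G\preceq K$ vanish outside $H\times H$. If $\varrho>0$ satisfies $\sum_i\kappa_i/(\kappa_i+\varrho)\le M/2$, then
\[
\Prob(S\cap H=\emptyset\mid X)\le\frac{2}{\det(I+G/\varrho)} .
\]
\end{lemma}
\begin{proof}
Let $K'$ be the principal submatrix on the complement of $H$, and let $\pi_m=e_m(K')/e_m(K)$ for $m\le M$. The probability in question is $\pi_M$, which we may assume positive. By interlacing, the eigenvalues of $K'$, padded with zeros, are entrywise at most those of $K$. Lemma~\ref{lem:esp}(b) therefore gives $\pi_0\ge\pi_1\ge\dots\ge\pi_M$.

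The numbers $\varrho^{-m}e_m(K)/\det(I+K/\varrho)$ form the distribution of a sum of independent Bernoulli variables with means $\kappa_i/(\kappa_i+\varrho)$. By Markov's inequality, at least half of its mass lies on $m\le M$. Hence
\[
\det(I+K'/\varrho)\ge\pi_M\sum_{m\le M}\varrho^{-m}e_m(K)\ge\frac{\pi_M}2\det(I+K/\varrho).
\]

The ratio $\det(I+K/\varrho)/\det(I+K'/\varrho)$ is the determinant of the Schur complement of $I+K/\varrho$ onto $H$. Since $G$ is supported on $H\times H$, this complement equals $G_H/\varrho$ plus the Schur complement of $I+(K-G)/\varrho$. The latter is $\succeq I$, because $K\succeq G$. So the ratio is at least $\det(I+G/\varrho)$.
\end{proof}

Now assume the hypotheses of Theorem~\ref{thm:matern}. Constants may depend on $k,d,p_-,p_+$. The matrix $K$ is almost surely positive definite. With $\gamma=\nu+d/2$, the space $\mathcal H$ is $H^\gamma(\mathbb R^d)$ with an equivalent norm \citep[Ch.~10]{wendland2005}. Let $|u|_{\gamma,E}$ be the Sobolev seminorm of order $\gamma$ on a cube $E$, in the Slobodeckij form if $\gamma$ is not an integer. For cubes with disjoint interiors, $\sum_E|u|_{\gamma,E}^2\le C\norm u_{\mathcal H}^2$.

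We also use the usual description of the Nystr\"om residual. The matrix $\sigma^2R$ is the Gram matrix of the projections of the $k(\bm x_i,\cdot)$ onto the subspace $\mathcal H_0$ of functions vanishing at the inducing points. Thus
\begin{equation}
\label{eq:var}
\sigma^2R_{ii}=\sup_u u(\bm x_i)^2,\qquad \sigma^2\norm R=\sup_u\sum_iu(\bm x_i)^2,
\end{equation}
where $u$ ranges over the unit ball of $\mathcal H_0$. This remains true for inducing points outside the sample.

\begin{claim}
\label{cl:zeros}
There is an integer $b=b(\nu,d)$ with the following property. Divide a cube $E$ of side $\ell$ into $b^d$ congruent subcubes. If $u\in\mathcal H$ has a zero in each subcube, then $\sup_Eu^2\le C\ell^{2\nu}|u|_{\gamma,E}^2$.
\end{claim}
\begin{proof}
By scaling, we may take the unit cube. The Bramble--Hilbert lemma, which also holds for fractional order \citep{dupont1980}, gives a polynomial $P$ of degree less than $\gamma$ with $\norm{u-P}_{H^\gamma(E)}\le C|u|_{\gamma,E}$. Since $\gamma>d/2$, the Sobolev embedding gives $\sup_E|u-P|\le C|u|_{\gamma,E}$.

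On this finite-dimensional space of polynomials, $\sup_E\norm{\nabla P}\le C\sup_E|P|$. Every point of $E$ is within $\sqrt d/b$ of one of the given zeros. For $b$ large enough, $\sup_E|P|$ is therefore at most twice the maximum of $|P|$ over these zeros, and so at most $2\sup_E|u-P|$. The triangle inequality finishes the proof.
\end{proof}

\begin{claim}
\label{cl:tail}
For all inputs in $[0,1]^d$ and all $r\ge0$, $T_r\le Ca(r+1)^{1-\beta}$.
\end{claim}
\begin{proof}
For $r<b^d$, use $\Tr K\le Ca$. Otherwise let $m=\lfloor r^{1/d}/b\rfloor$, and form the Nystr\"om approximation at the centers of the regular grid of $(mb)^d\le r$ cubes. By Claim~\ref{cl:zeros} and \eqref{eq:var}, its residual has trace at most $Cam^{-2\nu}$. The approximation has rank at most $r$ and the residual is PSD, so this trace bounds $T_r$.
\end{proof}

\begin{lemma}
\label{lem:op}
With probability at least $1-\delta/2$, $\norm R\le C_0\omega$ for a constant $C_0$.
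\end{lemma}
\begin{proof}
Let $\varrho=C_1aM^{-\beta}$. Applying Claim~\ref{cl:tail} with $r=\lfloor M/4\rfloor$, we can fix $C_1$ so that
\[
\sum_i\frac{\kappa_i}{\kappa_i+\varrho}\le r+\frac{T_r}\varrho\le\frac M2 .
\]

\emph{Three grids.} Let $L=\log(eM/\delta)$. Let $l$ be the least positive integer with $n:=l^d\ge3L$, so that $n\le CL$. For a small constant $\eta\in(0,1/3]$ chosen below, let $m$ be the largest integer with $J:=(mbl)^d\le\eta M$. If $m=0$, then $L\ge cM$, and the lemma follows from $\norm R\le\Tr K\le Ca$. Otherwise $J\ge2^{-d}\eta M$, and so $m^d\ge cM/L$.

Divide $[0,1]^d$ into $m^d$ congruent \emph{cubes}, each cube into $b^d$ \emph{boxes}, and each box into $n$ \emph{cells}. There are $J$ cells, and $N/J\ge1/\eta$. The \emph{core} of a cell is the concentric cube of half the side length.

\emph{The inputs.} A core has probability at least $2p'/J$, where $p'=2^{-d-1}p_-$. Call a cell rich if its core contains at least $p'N/J$ inputs. Fix a box. If fewer than $n/2$ of its cells are rich, then some set of at least $n/2$ of its cores contains less than half of its expected number of inputs. By the Chernoff bound, this has probability at most
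\[
2^n\exp\Big(-\frac{p'nN}{8J}\Big)\le e^{-n}
\]
for small $\eta$. The Chernoff bound also shows that a given cube contains more than $2p_+Nm^{-d}$ inputs with probability at most $\exp(-p_+Nm^{-d}/3)\le e^{-n}$. Here we used $p_+\ge1$ and $Nm^{-d}\ge n/\eta$.

\emph{The inducing points.} Fix a smooth function with compact support in the open unit cube that equals one on its core. Let $\chi_j$ be its rescaled copies on the cells of the fixed box. Their supports are disjoint, so for each fixed integer $i\ge0$ and all coefficient vectors $w$,
\[
\Big\|\sum_jw_j\chi_j\Big\|_{H^i}^2\le CJ^{2i/d-1}\norm w^2 .
\]
Interpolating between $i=0$ and $i=\lceil\gamma\rceil$, by H\"older's inequality on the Fourier side, gives $\norm{\sum_jw_j\chi_j}_{\mathcal H}^2\le C_2J^{\beta-1}\norm w^2$.

Given $v\in\mathbb R^N$, choose $w_j=v^T\chi_j(X)$ and $u=\sum_jw_j\chi_j$. The reproducing property gives
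\[
\norm w^4=\big(v^Tu(X)\big)^2\le\sigma^2(v^TKv)\,\norm u_{\mathcal H}^2\le\sigma^2(v^TKv)\,C_2J^{\beta-1}\norm w^2 .
\]
Therefore
\[
K\succeq G:=C_2^{-1}\sigma^{-2}J^{1-\beta}\sum_j\chi_j(X)\chi_j(X)^T .
\]
The vectors $\chi_j(X)$ are orthogonal and supported on the inputs in the box. Each rich cell contributes an eigenvalue of $G$ of size at least $C_2^{-1}p'aJ^{-\beta}$. This is at least $e^2\varrho$ for small $\eta$, since $C_1$, $C_2$ and $p'$ do not depend on $\eta$. If at least $n/2$ cells are rich, Lemma~\ref{lem:hole} shows that the box contains no inducing point with conditional probability at most $2e^{-n}$.

\emph{Conclusion.} There are at most $M$ boxes and at most $M$ cubes. Outside an event of probability $4Me^{-n}\le4M(\delta/(eM))^3\le\delta/2$, every box contains an inducing point and every cube contains at most $2p_+Nm^{-d}$ inputs. Claim~\ref{cl:zeros} then gives, for all $u\in\mathcal H_0$,
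\[
\sum_iu(\bm x_i)^2\le CNm^{-d-2\nu}\sum_{\text{cubes }E}|u|_{\gamma,E}^2\le CN(L/M)^\beta\norm u_{\mathcal H}^2 .
\]
The lemma follows from \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
(a) Lemma~\ref{lem:dpp}(a) with $r=\lfloor M/2\rfloor$ and Claim~\ref{cl:tail} give $\mu\le CaM^{1-\beta}$. Let $s=1/(C_0\omega)$. Since $\E[e^{sY_s}\mid X]\le e^{s\mu}$, we have $Y_s\le\mu+C_0\omega\log(2/\delta)$ with probability at least $1-\delta/2$. On the event of Lemma~\ref{lem:op}, Lemma~\ref{lem:data}(b) gives $D_\alpha\le2\alpha Y_s$.

(b) With $r=\lfloor a^{1/\beta}\rfloor$, Claim~\ref{cl:tail} gives $\Tr(K\Sigma^{-1})\le r+T_r\le Ca^{1/\beta}$. Hence $\Tr(RK\Sigma^{-1})\le Ca^{1/\beta}\norm R$. Now apply Lemmas~\ref{lem:data}(a) and~\ref{lem:op}.
\end{proof}

\section{Lower Bounds}
\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The kernel.} Let $p_m$, $m\ge1$, be probabilities proportional to $1/(m\log^2(m+1))$. With probability $p_m$, an input is uniform on $[m-\frac14,m+\frac14]$, which we call cluster $m$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to one on $[-\frac14,\frac14]$, and zero outside $(-\frac12,\frac12)$. Define
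\[
k(x,x')=\sum_{m\ge1}v_m\,\chi(x-m)\chi(x'-m),\qquad v_m=Am^{-\beta}/p_m .
\]
This kernel is continuous, and it is bounded because $\beta>1$. The cluster indicators are eigenfunctions, with eigenvalues $p_mv_m=Am^{-\beta}$, and there are no other nonzero eigenvalues.

Let $N_m$ be the number of inputs in cluster $m$. The matrix $K$ is block diagonal. Each occupied cluster gives a block of rank one, with eigenvalue $\kappa^{(m)}=v_mN_m/\sigma^2$. When at least $M$ clusters are occupied, the $M$-DPP takes one input from each cluster in a set $\mathcal I$ of size $M$, and $\Prob(\mathcal I\mid X)\propto\prod_{m\in\mathcal I}\kappa^{(m)}$. The residual $R$ consists of the blocks outside $\mathcal I$.

\emph{The divergence.} Put $s=1-\alpha$, and let $z_m$ be the coordinate of $\bm z$ along the unit eigenvector of block $m$. By \eqref{eq:gap}, $D_\alpha=\sum d_m$, where the sum runs over occupied clusters outside $\mathcal I$ and, with $\kappa=\kappa^{(m)}$,
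\[
2d_m=\frac{\alpha\kappa z_m^2}{(1+\kappa)(1+s\kappa)}+h_s(\kappa)-\log(1+\kappa).
\]
We have
\[
h_s(\kappa)-\log(1+\kappa)=\alpha\int_0^\kappa\frac{x\,dx}{(1+sx)(1+x)},\qquad
\frac{\kappa}{1+s\kappa}\ge\int_0^\kappa\frac{dx}{(1+sx)(1+x)} .
\]
The two integrals sum to $h_s(\kappa)$. With $g_m=z_m/\sqrt{1+\kappa}$, it follows that
\begin{equation}
\label{eq:dm}
2d_m\ge\frac{\alpha\kappa g_m^2}{1+s\kappa}\ge0,\qquad 2d_m\ge\alpha\min\{1,g_m^2\}\,h_s(\kappa).
\end{equation}
Under the prior, the $g_m$ are i.i.d.\ standard normal given $(X,S)$, and $\Prob(g_m^2\ge1)>0.3$.

\emph{Typical inputs.} Let $M'=\lceil M_\alpha\rceil$. Let $\mathcal G$ be the event that $Np_m/2\le N_m\le2Np_m$ for all $m\le2M'$. The Chernoff bound gives $\Prob(\mathcal G^c)\le4M'\exp(-Np_{2M'}/8)$. This is at most $1/2$ by the assumption on $N$, with $C$ large. On $\mathcal G$,
\begin{equation}
\label{eq:good}
\tfrac12am^{-\beta}\le\kappa^{(m)}\le2am^{-\beta}\qquad(m\le2M').
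\end{equation}
Set $\delta_0=2^{-\beta-6}$.

\emph{Clusters that are always missed.} On $\mathcal G$, at least $M'$ of the first $2M'$ clusters lie outside $\mathcal I$. Each has eigenvalue at least $\kappa_*=a(2M')^{-\beta}/2$. Since $s\kappa_*\le1$, we have $h_s(\kappa_*)\ge\kappa_*/2$. Under the prior, the average of $\min\{1,g_m^2\}$ over the first $M'$ such clusters lies in $[0,1]$ and has conditional mean above $0.3$. It is therefore at least $0.1$ with conditional probability at least $0.2$. By \eqref{eq:dm},
\begin{equation}
\label{eq:bulk}
\Prob\big(D_\alpha\ge c\,\alpha\,aM_\alpha^{1-\beta}\big)\ge0.1>\delta .
\end{equation}

\emph{A cluster that is rarely missed.} Let $n=\lceil(\delta M^\beta/\delta_0)^{1/(\beta+1)}\rceil$ and $H=\{n,\dots,2n-1\}$. Since $\delta\le\delta_0$, we have $n\le M$. Since $\delta M^\beta\ge1$, \eqref{eq:good} gives
\begin{equation}
\label{eq:size}
ct\le\kappa^{(m)}\le2t\qquad(m\in H)\quad\text{on }\mathcal G.
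\end{equation}
Condition on inputs in $\mathcal G$, and let $x$ list the block eigenvalues of the clusters outside $H$. At least $2M-n$ of its entries are at least $a(2M)^{-\beta}/2$. Hence $T_{M-n}(x)\ge Ma(2M)^{-\beta}/2$. By Lemma~\ref{lem:esp}(a) and \eqref{eq:good},
\[
\frac{\Prob(|H\setminus\mathcal I|=1\mid X)}{\Prob(H\subseteq\mathcal I\mid X)}
=\frac{e_{M-n+1}(x)}{e_{M-n}(x)}\sum_{m\in H}\frac1{\kappa^{(m)}}
\ge\frac{a}{2(2M)^\beta}\cdot\frac{n^{\beta+1}}{2a}\ge16\delta .
\]
Thus $\Prob(H\not\subseteq\mathcal I\mid X)\ge16\delta/(1+16\delta)\ge8\delta$. So with probability at least $4\delta$, the event $\mathcal G$ holds and some $m\in H$ is missed. Let $m$ be the least such index.

For (a), we also have $g_m^2\ge1$ with conditional probability above $0.3$. By \eqref{eq:dm}, \eqref{eq:size} and concavity of $h_s$,
\[
\Prob\big(D_\alpha\ge c\alpha h_s(t)\big)\ge1.2\,\delta .
\]
One of the two terms of $\Psi$ is at least $\Psi/2$, so this bound and \eqref{eq:bulk} prove (a).

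For (b), take $\bm y$ along the eigenvector of block $m$. Since $ct\le\kappa^{(m)}\le2$, the first inequality in \eqref{eq:dm} gives $D_\alpha\ge\alpha\kappa^{(m)}\norm{\bm z}^2/18\ge c\alpha t\norm{\bm z}^2$.

\emph{The exponent.} Let $N>M$. With positive probability, $N-M$ inputs fall in cluster $1$, the others fall in $M$ distinct further clusters, and $1\notin\mathcal I$. On this event $\kappa^{(1)}=v_1(N-M)/\sigma^2$. If $\theta\alpha>s$, then $\theta\alpha\kappa^{(1)}/(1+s\kappa^{(1)})\ge1$ for large $N$. By \eqref{eq:dm}, $\theta D_\alpha\ge g_1^2/2$ on this event. Since $\E e^{g_1^2/2}=\infty$, we conclude that $\E e^{\theta D_\alpha}=\infty$.
\end{proof}

\end{document}
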